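# Piecewise linear-quadratic optimal values and hidden convexity in indefinite quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal value of a convex quadratic program is a piecewise linear-quadratic function of the linear term and the right-hand side. For indefinite programs this can fail. We determine exactly when it holds, assuming that the quadratic form is positive on the nonzero recession directions of the constraints. It holds if and only if the convex envelope of the objective over every feasible region is a polynomial of degree at most two. The program then reduces, by a piecewise linear substitution, to a convex program with the same constraints. Under the same assumption we obtain explicit criteria for orthants and boxes. For $n\ge2$ variables and at least $n+3$ constraints in general position, only convex programs have the property.

**Key words:** Indefinite quadratic programming, optimal value function, piecewise linear-quadratic function, convex envelope, hidden convexity

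## 1. Introduction

Let $D$ be a symmetric $(n\times n)$-matrix and $A$ an $(m\times n)$-matrix. Put $Q(x)=\frac12x^TDx$ and consider the problem

$$\min\ c^Tx+Q(x),\qquad x\in\Delta(b):=\{x\in R^n: Ax\ge b\}, \tag{1}$$

with parameters $c\in R^n$ and $b\in R^m$. Its optimal value and solution set are denoted by $\varphi(D,A,c,b)$ and $Sol(D,A,c,b)$, or briefly by $\varphi(c,b)$ and $Sol(c,b)$.

Tam [13] proved that the optimal value is continuous in all the data, at a point where it is finite, exactly when the Slater condition holds and $Sol(D,A,0,0)=\{0\}$. The second condition means that

$$Q(d)>0\quad\text{whenever } Ad\ge0,\ d\ne0. \tag{H}$$

It is automatic when the feasible regions are bounded. Under (H), the function $\varphi(\cdot,\cdot)$ is finite precisely on $\mathcal M=R^n\times\mathcal B$, where $\mathcal B=\{b:\Delta(b)\neq\emptyset\}$.

A function is *piecewise linear-quadratic* (PLQ) if its domain is a finite union of polyhedra on each of which it is a polynomial of degree at most two [10, Definition 10.20]. If $D$ is positive semidefinite, then $\varphi(\cdot,\cdot)$ is PLQ (see [2, 12]). The last section of [13] records a referee's question about indefinite $D$ and announces that the property can fail. Lee, Tam and Yen [7] gave a counterexample and discussed an earlier one of Klatte.

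Weaker properties survive without convexity. Klatte [6] studied Lipschitz continuity. Nouiehed, Pang and Razaviyayn [9] showed, under a copositivity assumption, that $\varphi(\cdot,\cdot)$ is a difference of convex functions with finitely many quadratic pieces. These pieces need not be polyhedral, and polyhedrality matters for second-order conditions and for problems with quadratic recourse [3, 4].

In this paper we ask *for which pairs $(D,A)$ the function $\varphi(\cdot,\cdot)$ is PLQ*. We know of no earlier characterization. Theorem 3.1 gives one for all pairs satisfying (H): the property holds if and only if the convex envelope of $Q$ over every nonempty $\Delta(b)$ is a polynomial of degree at most two. In that case there is one positive semidefinite matrix $D_0$ such that

$$\varphi(D,A,c,b)=\varphi(D_0,A,\,c+A^T\Gamma b,\,b)-\tfrac12b^T\Gamma b, \tag{2}$$

where $\Gamma$ is a nonnegative matrix that is constant on each of finitely many cones covering $\mathcal B$. So, under (H), every instance of the PLQ property comes from a convex program.

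Section 2 studies the parameters for which a given point is globally optimal. Section 3 proves the characterization. Section 4 treats special constraint matrices and shows that (H) cannot be dropped. Section 5 contains some remarks.

We use the following notation. The rows of $A$ are $a_1,\dots,a_m$. For an index set $I$, $A_I$ is the corresponding submatrix and $T_I=\ker A_I$. The slacks are $s_i(x)=a_ix-b_i$, the active set is $I(x)=\{i:s_i(x)=0\}$, and $s(x)=(s_k(x))_{k\notin I(x)}$. The *convex envelope* $g_b$ is the supremum, on $\Delta(b)$, of all affine functions that do not exceed $Q$ on $\Delta(b)$.

## 2. Regions of global optimality

Condition (H) is assumed throughout Sections 2 and 3. It implies that $Q$ grows quadratically on each $\Delta(b)$, so $Sol(c,b)$ is nonempty and compact for $(c,b)\in\mathcal M$. Moreover, $\varphi$ is continuous on $\mathcal M$: lower semicontinuity is [13, Theorem 3.2], and upper semicontinuity follows from Hoffman's error bound.

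We call $b\in\mathcal B$ *generic* if $A_Ix=b_I$ has no solution whenever the rows of $A_I$ are dependent. The generic vectors form an open set, obtained from $\mathcal B$ by removing finitely many proper subspaces. For generic $b$, the interior of $\Delta(b)$ is the nonempty set $\{x:Ax>b\}$.

We call $J$ *admissible* if the rows of $A_J$ are independent and $Q$ is positive definite on $T_J$. By (H), every maximal independent set of rows is admissible. For admissible $J$, the objective of (1) has a unique minimizer $x_J(c,b)$ on $\{x:A_Jx=b_J\}$. This point is linear in $(c,b)$, and the minimum $q_J(c,b)$ is a quadratic form.

**LEMMA 2.1.** *If $b$ is generic, every extreme point of $\operatorname{conv}Sol(c,b)$ has an admissible active set. In particular, $\varphi(c,b)=q_J(c,b)$ for some admissible $J$.*

*Proof.* Such a point $y$ is a solution. Hence the gradient of the objective at $y$ vanishes on $T_{I(y)}$, and $Q\ge0$ there. If $Q(d)=0$ for a nonzero $d\in T_{I(y)}$, then $y\pm\varepsilon d$ are solutions for small $\varepsilon$, so $y$ is not extreme. □

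Let $I$ be admissible and let $s=(s_k)_{k\notin I}>0$. Define $b(s)$ by $b_i=0$ for $i\in I$ and $b_k=-s_k$ for $k\notin I$. We call $s$ generic if $b(s)$ is generic. Genericity is invariant under $b\mapsto b-Ax$, so the generic $s$ are dense. Put

$$\Lambda_I(s)=\{\lambda\in R^I:\ \lambda^TA_Id+Q(d)\ge0\ \text{ for all } d\in\Delta(b(s))\}.$$

If $x\in\Delta(b)$ and $I(x)=I$, then $\Delta(b)-x=\Delta(b(s(x)))$. Therefore

$$x\in Sol(c,b)\iff Dx+c=A_I^T\lambda\ \text{ for some }\lambda\in\Lambda_I(s(x)). \tag{3}$$

**LEMMA 2.2.** *The set $\Lambda_I(s)$ is a nonempty closed convex subset of $R^I_+$. The relation $\lambda\in\Lambda_I(s)$ is preserved when $\lambda$ increases or $s$ decreases. Moreover, $g_b(x)=Q(x)$ whenever $x\in\Delta(b)$ and $I(x)$ is admissible.*

*Proof.* Closedness, convexity and monotonicity are clear. Testing small vectors $d$ gives $\lambda\ge0$. Since $Q$ is positive definite on $T_I$, there is $\kappa>0$ such that

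$$Q(d)\ge-\kappa\|A_Id\|^2\quad\text{for all } d\in R^n. \tag{4}$$

The points of $\Delta(b(s))$ with $Q(d)<0$ form a bounded set. So (4) shows that $\Lambda_I(s)$ contains every $\lambda$ with sufficiently large components. The last assertion now follows from (3). □

The following property will connect $\varphi$ with the convex envelopes.

**(P)** *There is a finite set $\mathcal F\subset(0,\infty)$ such that, for every admissible $I$ and every generic $s>0$,*
$$\Lambda_I(s)=\theta(s)+R^I_+,$$
*where each component $\theta_i(s)$ is either $0$ or of the form $\alpha s_j$ with $\alpha\in\mathcal F$, $j\notin I$.*

**LEMMA 2.3.** *If $\varphi$ is PLQ on $\mathcal M$, then (P) holds.*

*Proof.* Fix an admissible $I$. For admissible $J$, put $p_J(\lambda,s)=q_J(A_I^T\lambda,b(s))$. This quadratic form depends only on the variables $\lambda_i$ $(i\in I\setminus J)$ and $s_j$ $(j\in J\setminus I)$.

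We claim that $p_J$ is nondegenerate in these variables. Let $d$ be the minimizer defining $p_J$, and write $Dd+A_I^T\lambda=A_J^T\nu$. The partial derivatives of $p_J$ are $a_id$ and $-\nu_j$. Suppose that they all vanish. Then $d\in T_I$ and $Dd$ lies in the range of $A_I^T$, so $Q(d)=0$ and $d=0$. This gives $s_{J\setminus I}=0$, and the independence of the rows of $A_I$ gives $\lambda_{I\setminus J}=0$. Hence

$$\operatorname{rank}p_J=|I\setminus J|+|J\setminus I|. \tag{5}$$

On the open orthant $O=\{(\lambda,s)>0\}$, consider $\Phi(\lambda,s)=\varphi(A_I^T\lambda,b(s))$. Its zero set is $Z=\{(\lambda,s)\in O:\lambda\in\Lambda_I(s)\}$. By monotonicity, $Z$ is the closure in $O$ of its interior.

Finitely many hyperplanes cut $O$ into open cells on each of which $\Phi$ is a polynomial. By Lemma 2.1 this polynomial is some $p_J$, and by (5) it is zero only if $J=I$. Thus $Z$ is the closure of the union of the cells with $J=I$. Its boundary in $O$ is covered by the hyperplanes of the facets that separate such a cell from a cell with $J\ne I$.

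By continuity, $p_J$ vanishes on such a hyperplane. So $p_J$ is a product of two linear forms, one of which defines the hyperplane. By (5), this linear form involves at most two variables. Since the hyperplane meets $O$, it involves exactly two, with coefficients of opposite signs. By monotonicity, the inner normal of $Z$ has nonnegative $\lambda$-components and nonpositive $s$-components. The equation of the hyperplane is therefore $\lambda_i=\alpha s_j$ with $\alpha>0$.

For fixed $s$, the boundary of $\Lambda_I(s)$ thus lies in finitely many hyperplanes $\lambda_i=\alpha s_j$ and $\lambda_i=0$. Being convex, $\Lambda_I(s)$ is a product of intervals. By monotonicity it is a translate of $R^I_+$ of the required form. □

We next describe the components of $\theta$. Fix an admissible $I$ and $i\in I$, and put

$$K=I\setminus\{i\},\qquad \mathcal L=\{e\in T_K:a_ie=1\},\qquad \mathcal E=\{e\in\mathcal L:Q(e)<0\}.$$

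The set $\mathcal L$ is a translate of $T_I$, so $Q$ is strictly convex on $\mathcal L$ and $\mathcal E$ is bounded. If $e\in\mathcal L$ and $Q(e)\le0$, then (H) gives $a_ke<0$ for some $k\notin I$. The longest feasible step along $e$ is

$$\tau(e,s)=\min\{s_k/|a_ke|:\ a_ke<0\}.$$

An index attaining this minimum is called *blocking*. Let

$$\theta^*(s)=\sup_{e\in\mathcal E}\,\bigl(-Q(e)\,\tau(e,s)\bigr),$$

with $\theta^*=0$ if $\mathcal E=\emptyset$.

**LEMMA 2.4.** *(a) If $\mathcal E\neq\emptyset$, the supremum is attained at a unique point $e(s)$, and $\theta^*(s)$ and $e(s)$ are continuous for $s>0$. If $k$ is the only blocking index for $e(s)$, then $e(s)$ minimizes $Q(e)-(\theta^*(s)/s_k)a_ke$ over $\mathcal L$.*

*(b) If $\Lambda_I(s)=\theta+R^I_+$, then $\theta_i=\theta^*(s)$.*

*Proof.* (a) The function $\rho(e)=\max_{k\notin I}(-a_ke/s_k)$ is convex. On the compact set $\operatorname{cl}\mathcal E$ it is positive and equals $1/\tau(e,s)$. So the supremum is attained. The maximizers are the minimizers over $\operatorname{cl}\mathcal E$ of the strictly convex function $Q+\theta^*(s)\rho$. This gives uniqueness, and continuity follows by compactness. If $k$ is the only blocking index, then $\rho(e)=-a_ke/s_k$ near $e(s)$. The last assertion follows because a local minimizer of a convex function is global.

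(b) Testing $d=\tau(e,s)e$ gives $\theta_i\ge\theta^*(s)$. Suppose that $\theta^*(s)<\beta<\theta_i$. For $t>0$, the vector with components $\beta$ and $\theta_k+t$ $(k\in K)$ is not in $\Lambda_I(s)$. So some $d_t\in\Delta(b(s))$ satisfies

$$\beta a_id_t+\sum_{k\in K}(\theta_k+t)a_kd_t+Q(d_t)<0 .$$

The vectors $d_t$ are bounded, since $Q(d_t)<0$. Since $\theta\in\Lambda_I(s)$, we have $t\sum_{k\in K}a_kd_t<(\theta_i-\beta)a_id_t$. For large $t$, (4) then gives

$$\beta a_id_t<-Q(d_t)\le2\kappa(a_id_t)^2,$$

so $a_id_t$ stays away from zero. A limit point $d$ as $t\to\infty$ lies in $\Delta(b(s))\cap T_K$ and satisfies $a_id>0$ and $\beta a_id+Q(d)\le0$. Taking $e=d/a_id$ yields $\theta^*(s)\ge\beta$, a contradiction. □

**LEMMA 2.5.** *If $g_b$ is a polynomial of degree at most two for every generic $b$, then (P) holds.*

*Proof.* Fix an admissible $I$ and a generic $s$. Let $g=g_{b(s)}$, let $G$ be its Hessian, which is positive semidefinite, and put $h=Q-g$. For $x\in T_I$ near $0$ we have $I(x)=I$, so $h(x)=0$ by Lemma 2.2. Hence $h$ vanishes on $T_I$.

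Such a point $x$ solves (1) if and only if it solves the problem with $Q$ replaced by $g$, that is, if and only if $c+\nabla g(x)\in A_I^TR^I_+$. By (3),

$$\Lambda_I(s(x))=\theta(s(x))+R^I_+,\qquad\text{where } A_I^T\theta(s(x))=\nabla h(x).$$

Suppose that $\theta_i(s)>0$, so that $\mathcal E\ne\emptyset$, and let $e=e(s(x))$. By Lemma 2.4, the tangent plane of $g$ at $x$ touches $Q$ again at $x+\tau(e,s(x))e$. Since $g$ lies between this plane and $Q$, we get $Ge=0$. As $G$ is positive definite on $T_I$, it has at most one null vector in $\mathcal L$. So $e$ does not depend on $x$.

Let $j$ be blocking at $x=0$, and put $\alpha=-Q(e)/|a_je|$. Then $\theta_i(s)=\alpha s_j$, and for all small $x\in T_I$,

$$\alpha s_j+e^TDx=e^T\nabla h(x)=\theta_i(s(x))\le\alpha(s_j+a_jx).$$

Hence $e^TDx=\alpha a_jx$ on $T_I$. This means that $e$ minimizes $Q-\alpha a_j$ over $\mathcal L$, and the minimum is $Q(e)-\alpha a_je=0$. As a function of $\alpha$, the minimum of $Q-\alpha a_j$ over $\mathcal L$ is a polynomial of degree at most two that is negative at $0$. So there are at most two possible values of $\alpha$ for each triple $(I,i,j)$. □

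**LEMMA 2.6.** *Assume (P). Let $I$ be admissible, let $i\in I$, and suppose that $K=I\setminus\{i\}$ is not admissible. Then there is a vector $e=e(I,i)\in\mathcal L$ with $\gamma:=-Q(e)\ge0$ such that $\theta_i(s)=\gamma\tau(e,s)$ for all generic $s$. For every $k$ with $a_ke<0$,*

$$e^TDt=\gamma\,a_kt/|a_ke|\qquad(t\in T_I), \tag{6}$$

$$Q(d)=Q\bigl(d-(a_id)e\bigr)+\gamma\,(a_id)(a_kd)/|a_ke|\qquad(d\in T_K). \tag{7}$$

*Proof.* Formula (7) follows from (6) on writing $d=t+(a_id)e$ and expanding.

If $\mathcal E=\emptyset$, then $Q$ is positive semidefinite and singular on $T_K$. It has a null vector $e\in\mathcal L$, and the assertions hold with $\gamma=0$.

Let $\mathcal E\ne\emptyset$. By (P) and Lemma 2.4, $\theta^*$ is a continuous selection of finitely many functions $\alpha s_j$. So it coincides with one of them near each point $s$ of a dense set. Fix such a point, and obtain $s'$ by slightly decreasing all $s_k$ with $k\ne j$. Then $\theta^*(s')=\theta^*(s)$ and $\tau(\cdot,s')\le\tau(\cdot,s)$. By uniqueness, $e(s')=e(s)$ and $\tau(e(s),s')=\tau(e(s),s)$. Hence $j$ is the only blocking index at $s$, and $e(s)$ is the minimizer of $Q-\alpha a_j$ over $\mathcal L$.

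The continuous map $e(\cdot)$ thus takes finitely many values on a dense set, so it is a constant $e$. Given $k$ with $a_ke<0$, choose $s$ for which $k$ is the only blocking index. Then $\theta^*(s)/s_k=\gamma/|a_ke|$, and (6) is the first-order condition for the minimum in Lemma 2.4(a). □

## 3. The piecewise linear-quadratic property of the function $\varphi(\cdot,\cdot)$

In Lemmas 3.1–3.4 we assume (P) and construct the convex program.

For generic $b$, put $X(\xi)=Sol(-\xi,b)$. This is the set where $Q$ touches its best affine minorant of slope $\xi$. If $x\in\Delta(b)$ has an admissible active set $I$, put

$$\xi(x)=Dx-A_I^T\theta(s(x)).$$

By (3), $x\in X(\xi(x))$.

Let $r$ be the least size of an admissible set. If $I$ is admissible and $|I|=r$, Lemma 2.6 provides vectors $e_i=e(I,i)$ for all $i\in I$. They span a complement $V_I$ of $T_I$. The projection onto $T_I$ along $V_I$ is $\Pi_Id=d-\sum_{i\in I}(a_id)e_i$.

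**LEMMA 3.1.** *Let $b$ be generic, let $x\in\Delta(b)$, and let $I=I(x)$ be admissible.*

*(a) If $x\in X(\xi)$ and $\operatorname{conv}X(\xi)$ meets $\operatorname{int}\Delta(b)$, then $\xi=\xi(x)$.*

*(b) If $|I|=r$, then $X(\xi(x))$ contains the points $x+\tau(e_i,s(x))e_i$, $i\in I$. Its convex hull meets $\operatorname{int}\Delta(b)$, and its affine hull is $x+V_I$. Moreover,*

$$\xi(x+t)=\xi(x)+\Pi_I^TDt\qquad\text{whenever } x+t\in\Delta(b),\ I(x+t)=I. \tag{8}$$

*Proof.* (a) By (3) and (P), $\xi(x)-\xi=A_I^T\mu$ with $\mu\ge0$. For $z\in X(\xi)$,

$$0\le Q(z)-Q(x)-\xi(x)^T(z-x)=-\mu^TA_I(z-x).$$

So $\mu^TA_I(z-x)\le0$ on $\operatorname{conv}X(\xi)$. At an interior point of $\Delta(b)$ this forces $\mu=0$.

(b) The formula for $\theta_i$ in Lemma 2.6 shows that the stated points lie in $X(\xi(x))$. So for small $\varepsilon>0$ the convex hull contains the interior point $x+\varepsilon\sum_ie_i$. By (6), $\theta_i(s(x+t))=\theta_i(s(x))+e_i^TDt$, which gives (8).

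Let $z\in X(\xi(x))$. For all small $t\in T_I$, (8) yields

$$0\le Q(z)-Q(x+t)-\xi(x+t)^T(z-x-t)=Q(t)-t^TD\,\Pi_I(z-x).$$

Since $Q$ is positive definite on $T_I$, it follows that $\Pi_I(z-x)=0$. □

Fix one admissible set $I_0$ of size $r$, and put

$$V=V_{I_0},\qquad D_0=\Pi_{I_0}^TD\,\Pi_{I_0},\qquad Q_0(x)=\tfrac12x^TD_0x .$$

Then $D_0$ is positive semidefinite with kernel $V$. A *basis* is a set of $r$ indices whose rows are independent on $V$.

**LEMMA 3.2.** *Every basis $I$ is admissible, with $V_I=V$ and $Q\circ\Pi_I=Q_0$. The pair $(D_0,A)$ satisfies (H).*

*Proof.* Any two bases are connected by single exchanges. So suppose that the first assertion holds for $I$, and let $J=K\cup\{k\}$ be another basis, where $K=I\setminus\{i\}$. Then $a_ke_i\neq0$.

Suppose that $a_ke_i<0$. By (7), $Q(d)=Q(\Pi_Id)$ for $d\in T_J$. Since $T_J\cap V=\{0\}$, the set $J$ is admissible. Choose a generic $s$ for which $k$ is the only blocking index for $e_i$, and take $b=b(s)$. The point $y=\tau(e_i,s)e_i$ has active set $J$. Lemma 3.1 gives $\xi(y)=\xi(0)$, and then $y+V_J=V_I$. Hence $V_J=V$ and

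$$Q\circ\Pi_J=Q\circ\Pi_I\circ\Pi_J=Q\circ\Pi_I=Q_0.$$

If $a_ke_i>0$, first pass to $I'=K\cup\{j\}$, where $a_je_i<0$. The vector $e(I',j)$ lies in the line $V\cap T_K$, so it is a negative multiple of $e_i$. The previous case now leads from $I'$ to $J$.

The cone $\{v\in V:Av\ge0\}$ is pointed. Any extreme ray would be spanned by some $e(I,i)$ with $I$ a basis. But each such vector has $a_ke(I,i)<0$ for some $k$. So the cone is $\{0\}$, which is (H) for $(D_0,A)$. □

We call the nonempty sets $\Delta(b)\cap(w+V)$ *fibres*. They are polytopes by Lemma 3.2. For generic $b$, the active set of a vertex of a fibre is independent and contains a basis, so it is admissible.

A fibre is *good* if none of its points has more than $r$ active constraints. A good fibre is a simple $r$-dimensional polytope. Its edges at a vertex with basis $I$ have the directions $e(I,i)$. For generic $b$, the points with more than $r$ active constraints lie in finitely many affine subspaces of dimension less than $n-r$. So the good fibres cover a dense subset of $\Delta(b)$.

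**LEMMA 3.3.** *For generic $b$, the function $g_b-Q_0$ is affine on $\Delta(b)$.*

*Proof.* By Lemma 3.1, adjacent vertices of a good fibre have the same vector $\xi(\cdot)$. So all vertices of the fibre lie in one set $X(\xi)$. If $x$ is one of them, then $g_b(x+v)=Q(x)+\xi(x)^Tv$ on the fibre.

For each basis $I$ that occurs as an active set, fix a feasible point $x^I$ with that active set. Write $x=x^I+t$ with $t\in T_I$. By (8) and Lemma 3.2,

$$g_b(x^I+t+v)=Q(x^I)+\xi(x^I)^T(t+v)+Q_0(t+v).$$

Thus, on $\operatorname{int}\Delta(b)$, the function $g_b-Q_0$ is a continuous selection of finitely many affine functions.

We show that $g_b$ is differentiable at each interior point $w$. Since $Q$ grows superlinearly on $\Delta(b)$, there is a convex combination $w=\sum\alpha_ky_k$ of feasible points with $\alpha_k>0$ and $g_b(w)=\sum\alpha_kQ(y_k)$ [10, Corollary 3.47]. For any such combination and any $\xi\in\partial g_b(w)$, all the $y_k$ lie in $X(\xi)$. Using one subgradient $\xi$, we may therefore choose the $y_k$ among the extreme points of $\operatorname{conv}X(\xi)$. Then $I(y_1)$ is admissible by Lemma 2.1. By Lemma 3.1(a), every subgradient at $w$ equals $\xi(y_1)$.

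A differentiable convex function has a continuous gradient. Hence $g_b-Q_0$ is affine on $\operatorname{int}\Delta(b)$. Since $g_b$ is convex and lower semicontinuous, the formula extends to $\Delta(b)$. □

Let $h_b=Q-g_b$, regarded as a polynomial. It is nonnegative on $\Delta(b)$. By Lemma 2.2, it vanishes at all vertices of all fibres.

**LEMMA 3.4.** *Let $b$ be generic.*

*(a) The polynomial $h_b$ vanishes on every two-dimensional face of a good fibre that has at least five sides.*

*(b) There are numbers $\Gamma_{ij}\ge0$ such that $h_b=\sum_{i<j}\Gamma_{ij}s_is_j$.*

*Proof.* (a) Choose a side of the polygon, cut out by a constraint $l$, and three vertices that are not on this side. On the plane of the polygon, $Q-h_b$ is affine, so it is determined by the values of $Q$ at these three vertices.

Now change $b_l$ slightly. The vector $b$ stays generic and the three vertices do not move, so the restriction of $h_b$ to the plane does not change. The endpoints of the chosen side slide along the two adjacent sides and remain zeros of $h_b$. Hence $h_b$ vanishes on these two sides. As $l$ was arbitrary, $h_b$ vanishes on all sides. A polynomial of degree at most two that vanishes on three lines of a plane vanishes on that plane.

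(b) Fix a good fibre, and let $F_i$ denote its face $\{s_i=0\}$. An *$\{i,j\}$-edge* is an edge whose endpoints have active sets $K\cup\{i\}$ and $K\cup\{j\}$ for some $K$. On such an edge,

$$h_b=\omega\,s_is_j,\qquad\text{where }\ \omega=-Q(e)/|a_je|\ge0,\quad e=e(K\cup\{i\},i). \tag{9}$$

Indeed, both sides vanish at the endpoints and have the same second derivative. We call $\omega$ the *weight* of the edge.

Consider a quadrilateral face whose sides are cut out by $i,k,j,l$ in cyclic order. On its plane, the polynomials of degree at most two that vanish at the four vertices are the linear combinations of $s_is_j$ and $s_ks_l$. So the sides cut out by $k$ and $l$ are $\{i,j\}$-edges of equal weight.

Suppose that some $\{i,j\}$-edge has weight $\omega>0$. Let $x$ be its endpoint in $F_i\setminus F_j$, and let $x'$ be a neighbour of $x$ in $F_i\setminus F_j$. This edge and $[x,x']$ span a two-dimensional face. It has at most four sides by (a), and it is not a triangle because $x'\notin F_j$. So $x'$ is also an endpoint of an $\{i,j\}$-edge of weight $\omega$.

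The vertices of $F_i$ with $s_j>0$ span a connected graph, since each is joined by an increasing edge path to the face of $F_i$ where $s_j$ is maximal. Hence, at every vertex of $F_i\setminus F_j$, the unique edge leaving $F_i$ is an $\{i,j\}$-edge of weight $\omega$. The same holds with $i$ and $j$ interchanged. Also, every neighbour of a vertex of $F_i\cap F_j$ lies in $F_i\cup F_j$. Since the graph of the fibre is connected, *all its vertices lie in $F_i\cup F_j$*.

Put $\Gamma_{ij}=\omega$ for such pairs, and $\Gamma_{ij}=0$ otherwise. If $\Gamma_{ij}>0$, every edge that is not an $\{i,j\}$-edge lies in $F_i$ or in $F_j$. So $h_b-\sum_{i<j}\Gamma_{ij}s_is_j$ vanishes on every edge, and hence on every two-dimensional face. Using the active slacks at one vertex as coordinates, we see that it vanishes on the whole fibre.

Nearby fibres have the same active sets at their vertices, so by (9) they have the same weights. The identity therefore holds on an open subset of $R^n$, and hence everywhere. □

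We can now prove the characterization.

**THEOREM 3.1.** *Assume that $Sol(D,A,0,0)=\{0\}$. Then the following statements are equivalent.*

*(i) The function $\varphi(D,A,\cdot,\cdot)$ is PLQ on $\mathcal M$.*

*(ii) For every $b\in\mathcal B$, the convex envelope of $Q$ over $\Delta(b)$ is the restriction of a polynomial of degree at most two.*

*(iii) There is a positive semidefinite matrix $D_0$ with $Sol(D_0,A,0,0)=\{0\}$ and the following property. For every generic $b$ there is a symmetric matrix $\Gamma$, with nonnegative entries and zero diagonal, such that*

$$D=D_0+A^T\Gamma A \tag{10}$$

*and $(Ax-b)^T\Gamma(Ax-b)=0$ at every vertex $x$ of every fibre $\Delta(b)\cap(w+\ker D_0)$.*

*(iv) There are a positive semidefinite matrix $D_0$ with $Sol(D_0,A,0,0)=\{0\}$ and finitely many polyhedral cones with union $\mathcal B$, with the following property. For each cone there is a symmetric nonnegative matrix $\Gamma$ satisfying (10) such that (2) holds for all $b$ in the cone and all $c$.*

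*Proof.* By Lemmas 2.3 and 2.5, each of (i) and (ii) implies (P). Under (P), Lemmas 3.2–3.4 give (iii), where (10) is obtained by comparing Hessians in $h_b=\frac12(Ax-b)^T\Gamma(Ax-b)$.

Assume (iii). For each $I$, the set of $b$ for which some $x\in\Delta(b)$ satisfies $A_Ix=b_I$ is a polyhedral cone. Hence finitely many hyperplanes through the origin cut $\mathcal B$ into open cells of generic vectors, on each of which the family $\{I(x):x\in\Delta(b)\}$ is constant. A point $x$ is a vertex of its fibre exactly when $T_{I(x)}\cap\ker D_0=\{0\}$. So one matrix $\Gamma$ serves a whole cell. By (10),

$$Q(x)=\Bigl[\tfrac12x^TD_0x+b^T\Gamma Ax-\tfrac12b^T\Gamma b\Bigr]+\tfrac12(Ax-b)^T\Gamma(Ax-b). \tag{11}$$

The last term is nonnegative on $\Delta(b)$ and vanishes at the vertices of the fibres. The bracket is affine on each fibre, and the fibres are polytopes. So deleting the last term does not change the optimal value, whatever $c$ is. This proves (2) on the cell, and by continuity on its closure. Thus (iv) holds.

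Assume (iv). For the convex problem with matrix $D_0$, consider the parameters at which $x_J(c,b)$ is feasible and has nonnegative multipliers. They form a polyhedral cone on which the optimal value is $q_J$. By Lemma 2.1 and closedness, these cones cover $\mathcal M$. So $\varphi(D_0,A,\cdot,\cdot)$ is PLQ, and (2) gives (i). Finally, (2) shows that $Q$ and the convex bracket in (11) have the same affine minorants on $\Delta(b)$. This gives (ii). □

**REMARK 3.1.** The matrix $D_0$ is unique, being the Hessian of $g_b$ for generic $b$. The only candidate for it is $\Pi_I^TD\Pi_I$, computed from one admissible set $I$ of least size. Once the candidate is known, the condition on $\Gamma$ in (iii) is one linear feasibility problem for each of finitely many cells.

**COROLLARY 3.1.** *If (H) holds and $\varphi$ is PLQ, then for every $(c,b)\in\mathcal M$ the number $\varphi(c,b)$ is the optimal value of the semidefinite relaxation*

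$$\min\ c^Tx+\tfrac12\operatorname{tr}(DY)\quad\text{s.t.}\quad Ax\ge b,\quad Y\succeq xx^T,\quad W:=AYA^T-Axb^T-bx^TA^T+bb^T\ge0,$$

*where the last inequality is entrywise.*

*Proof.* The choice $Y=xx^T$ shows that the value is at most $\varphi(c,b)$. By (10), the objective equals

$$c^Tx+\tfrac12\operatorname{tr}(D_0Y)+\tfrac12\operatorname{tr}(\Gamma W)+b^T\Gamma Ax-\tfrac12b^T\Gamma b.$$

At every feasible point this is at least the right-hand side of (2). □

## 4. Special constraint matrices

For most constraint matrices, no nonconvex objective satisfying (H) gives a PLQ optimal value.

**THEOREM 4.1.** *Let $n\ge2$ and $m\ge n+3$. Suppose that any $n$ rows of $A$ are independent and that (H) holds. Then $\varphi$ is PLQ if and only if $D$ is positive semidefinite.*

*Proof.* Only necessity needs proof. Suppose that $\varphi$ is PLQ and $D\neq D_0$. By (9) and (10), there are a basis $I$ and $i\in I$ such that $e=e(I,i)$ satisfies $Q(e)<0$. Put $K=I\setminus\{i\}$.

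Let $r<n$. By (6), the forms $a_k/|a_ke|$ with $a_ke<0$ all agree on $T_K$. Two such rows, together with those of $A_K$, would be $r+1\le n$ dependent rows. So there is exactly one such row, say $a_j$. The same argument for $e(K\cup\{j\},j)$, which is a negative multiple of $e$, shows that exactly one row is positive on $e$. Thus $m-2\ge n$ rows vanish on $e$, a contradiction.

Let $r=n$. Then $D_0=0$, and for generic $b$ the set $\Delta(b)$ is itself a good fibre. Choose $L\subset K$ with $|L|=n-2$. The other $m-n+2\ge5$ rows restrict to pairwise independent forms on the plane $T_L$. Put $b_L=0$, and choose the remaining $b_k<0$ so that the lines $a_kx=b_k$ are tangent to the unit circle of $T_L$. Then $\Delta(b)$ has a two-dimensional face parallel to $T_L$ with at least five sides. This remains true for nearby generic $b$. By Lemma 3.4(a), $Q$ vanishes on $T_L$. Since $e\in T_L$, this is a contradiction. □

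The bound $n+3$ is sharp in every dimension.

**EXAMPLE 4.1.** Let $n\ge2$ and $m=n+2$. Let $A$ have the range

$$\Bigl\{\sigma\in R^m:\ \sum_k\sigma_k=0,\ \ \sum_k(k-2)\sigma_k=0\Bigr\}.$$

A nonzero vector of this space has at least three nonzero components, so any $n$ rows of $A$ are independent. The sets $\Delta(b)$ are bounded. Take the indefinite form $Q(x)=(a_1x)(a_2x)$.

For fixed $b$, the functions $s_1$ and $u=\sum_{k\ge3}(k-2)s_k$ differ by a constant. So $h=s_2\min\{s_1,u\}$ differs from $Q$ by an affine function. It is nonnegative on $\Delta(b)$. It vanishes at every vertex, because a vertex has at most two nonzero slacks. Hence $g_b=Q-h$ is affine, and $\varphi$ is PLQ.

**THEOREM 4.2.** *(a) For the constraints $x\ge b$ and a strictly copositive matrix $D=(d_{ij})$, the function $\varphi$ is PLQ if and only if the matrix with entries*
$$\min\bigl\{d_{ij},\sqrt{d_{ii}d_{jj}}\bigr\}$$
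*is positive semidefinite.*

*(b) For the constraints $l\le x\le u$, with parameters $(c,l,u)$, the function $\varphi$ is PLQ if and only if, up to a permutation of the variables, $D$ is the direct sum of a positive semidefinite matrix and a diagonal matrix.*

*(c) If $Q(x)=-\frac12\|x\|^2$ and the sets $\Delta(b)$ are bounded, then $\varphi$ is PLQ if and only if the vertices of every $\Delta(b)$ lie on a sphere.*

*Proof.* (a) Assume (iii), and note that $D_0$ and $D$ have the same diagonal. If $\Gamma_{ij}>0$, a point whose only positive slacks are $s_i$ and $s_j$ is not a vertex of its fibre. So $\ker D_0$ contains a nonzero vector supported in $\{i,j\}$. By (H) for $D_0$, its two components have opposite signs. Hence $(D_0)_{ij}=\sqrt{d_{ii}d_{jj}}<d_{ij}$. If $\Gamma_{ij}=0$, then $d_{ij}=(D_0)_{ij}\le\sqrt{d_{ii}d_{jj}}$. So $D_0$ is the stated matrix.

Conversely, let the stated matrix $D_0$ be positive semidefinite, and put $\Gamma=D-D_0$. If $\Gamma_{ij}>0$, then $\ker D_0$ contains a vector with support $\{i,j\}$ and components of opposite signs. So no vertex of a fibre has $s_is_j>0$. Likewise, no extreme ray $v$ of $\ker D_0\cap R^n_+$ has $v_iv_j>0$. Such a ray would therefore satisfy $Q(v)=0$, which strict copositivity excludes. Thus (iii) holds.

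(b) Assume (iii), and take $l<u$. Every vertex of the box is a vertex of its fibre. So $\Gamma_{ij}>0$ is possible only when $i$ and $j$ are the two bounds on one variable $x_k$. A point at which only $x_k$ lies strictly between its bounds is then not a vertex of its fibre, so the $k$th column of $D_0$ is zero. Now (10) gives the stated form. Conversely, for such $D$, let $D_0$ be obtained by replacing the negative diagonal entries by zero. Then (iii) holds, with $\Gamma$ supported on the corresponding pairs of bounds.

(c) The convex envelope of a concave function over a polytope is piecewise affine. It is affine exactly when the function agrees with an affine function at the vertices. Apply (ii). □

The last example shows that (H) cannot be weakened to copositivity on the recession cone.

**EXAMPLE 4.2.** Take the constraints $x\ge b$ in $R^3$ and

$$Q(x)=\tfrac12(x_1-x_2)^2+\tfrac12x_3^2+x_3(x_1+x_2).$$

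We have $\varphi(c,b)=\varphi(c+Db,0)+c^Tb+Q(b)$, so it suffices to treat $b=0$. If $c_1+c_2<0$, the problem is unbounded along $(1,1,0)$. Otherwise, moving against this direction does not increase the objective, so we may assume $x_1x_2=0$. Then $Q(x)=\frac12(x_1+x_2+x_3)^2$, and

$$\varphi(c,0)=-\tfrac12\bigl(\min\{0,c_1,c_2,c_3\}\bigr)^2\qquad(c_1+c_2\ge0).$$

Thus $\varphi$ is PLQ on the set where it is finite.

On the other hand, the convex minorant $\frac12(|x_1-x_2|+x_3)^2$ agrees with $Q$ on all three facets of $R^3_+$. A convex envelope of degree at most two would therefore equal $Q$. This is impossible, since $Q(1,1,-1)<0$ shows that $Q$ is not convex.

## 5. Concluding remarks

Several objects above are familiar from other settings. Products of slacks are the basis of the reformulation-linearization technique [11], and the relaxation in Corollary 3.1 is its usual combination with the semidefinite relaxation [1]. The role of concavity along edges in convex envelopes was studied by Tardella [14]. The truncated matrix of Theorem 4.2(a) occurs in copositivity tests [5]. Inscribed polytopes with a prescribed normal fan, as in Theorem 4.2(c), were investigated by Manecke and Sanyal [8], who also argue through two-dimensional faces. The contribution here is that, under (H), polyhedrality of the pieces of $\varphi$ alone forces this structure.

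Two questions remain. Example 4.2 shows that a characterization without (H) must take a different form. Also, the test in Remark 3.1 may involve exponentially many cells, and we do not know whether the pairs in Theorem 3.1 can be recognized in polynomial time.
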